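# Cross-Validation Among Incorrect Linear Models: Sharp Limits on the Construction Size

Claude

*Autonomous unpublished manuscript*

Shao (1993) showed that when a class of linear models contains a correct model, cross-validation finds the best one if the construction size $n_c$ satisfies $n_c\to\infty$ and $n_c=o(n)$. We determine how far this extends when every candidate may be incorrect. We assume iid data with finite fourth moments, a small-ball condition on the predictors, and a fixed class in which one model has the smallest expected prediction error at all large sample sizes. Splits are balanced, or random and sufficiently numerous. We show that no sequence $n_c\to\infty$ selects a best model consistently for every such distribution. Averaging over the construction sizes $M,M+1,\ldots,2M$, with $M\to\infty$, does so if and only if $M=o(\log^2 n)$. For sub-Gaussian predictors a single size $n_c\to\infty$ does so if and only if $\log n_c=o(\log n)$. The positive results rest on a separation theorem: under the moment and small-ball conditions, two least squares learning curves either eventually coincide or differ by at least $\exp(-C\sqrt M)$ somewhere in $[M,2M]$ for every large $M$.

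KEY WORDS: Consistency; Data splitting; Laplace transform; Learning curve; Misspecification; Omitted predictor.

## 1. INTRODUCTION

Leave-$n_v$-out cross-validation, or CV($n_v$), fits each model to $n_c=n-n_v$ observations and scores it on the others. It therefore estimates the prediction error at sample size $n_c$, although the selected model will be used at sample size $n$. Shao (1993) turned this mismatch into an advantage. The errors of two correct linear models have the same limit, and taking $n_c=o(n)$ magnifies their difference until it exceeds the noise.

Section 4.1 of that article considers restricted classes and overlooked predictors. It observes that if all candidates are incorrect, then CV($n_v$) minimizes the approximation error, provided that a remainder is negligible. This leaves open the case of equal approximation errors, which is the counterpart of the tie that the article resolves for correct models. Can a small construction size always reveal which model predicts best?

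Later consistency results do not answer this question. Those of Shao (1997) and Lei (2020) identify the smallest correct model; see also Zhang (1993). Yang (2007) treated general regression procedures, but required the ratio of their losses to stay away from 1, and remarked that equivalent procedures may need a higher order comparison. Limit laws for cross-validated comparisons of similar procedures appear in a recent preprint (arXiv:2612.26897). For tied nonnested models, Vuong (1989) and Sin and White (1996) showed that the difference in average fit fluctuates on the scale $n^{-1/2}$. A penalty above this scale selects the model with fewer parameters, which need not be the better predictor. Their results suggest that cross-validation should work with $n_c=o(\sqrt n)$.

In this article we show that much more is needed. For any proposed sequence $n_c\to\infty$ and any $K\ge2$, we construct $K$ incorrect models, one strictly best at all large sample sizes, such that CV($n_v$) finds it with probability tending to $1/K$ along a subsequence. Averaging over a window of construction sizes removes the failure, provided that the sizes are $o(\log^2n)$ and the window is wide enough. This holds under the conditions of Section 2, which place no lower bound on the advantage of the best model. The order $\log^2n$ cannot be improved.

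Using several splitting ratios together was proposed by Zhan and Yang (2022). Here it is necessary, because learning curves can nearly touch at prescribed sample sizes. Other irregularities of least squares learning curves were found by Loog, Viering, and Mey (2019).

## 2. INCORRECT MODELS AND PREDICTION ERROR

Let $(y_i,\mathbf x_i)$, $i=0,1,2,\ldots$, be iid copies of $(y,\mathbf x)\in\mathbb R\times\mathbb R^p$. The data are the pairs with $1\le i\le n$. A model is a nonempty set $\alpha\subset\{1,\ldots,p\}$, and $\mathcal C$ is a class of models. Neither $\mathcal C$ nor the distribution changes with $n$. Let $\hat\beta_{\alpha,m}$ be the least squares estimator under $\alpha$ from observations $1,\ldots,m$. The *learning curve* of $\alpha$ is

$$\Gamma_{\alpha,m}=E(y_0-\mathbf x_{0\alpha}'\hat\beta_{\alpha,m})^2. \tag{2.1}$$

Shao conditioned on the predictors. We average over them, so that (2.1) is exactly the mean of the cross-validation score with construction size $m$.

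Throughout, $c$ and $C$ are positive constants that may depend on the distribution. We assume that

$$Ey^4+E\|\mathbf x\|^4<\infty \tag{2.2}$$

and that, for some $\kappa>0$,

$$P(|\mathbf a'\mathbf x_\alpha|\le t)\le Ct^\kappa\quad\text{for all }\alpha\in\mathcal C,\ \|\mathbf a\|=1,\ t>0. \tag{2.3}$$

This is the small-ball condition used by Mourtada (2022). It makes (2.1) finite for large $m$. We also assume that a best model exists:

$$\text{for some }\alpha_*\in\mathcal C,\qquad \Gamma_{\alpha_*,m}=\min_{\alpha\in\mathcal C}\Gamma_{\alpha,m}\quad\text{for all large }m. \tag{2.4}$$

Some results concern sub-Gaussian predictors, meaning that

$$E\exp(c\|\mathbf x\|^2)<\infty\quad\text{for some }c>0. \tag{2.5}$$

The *error rate* of a selection $\hat\alpha$ is $P(\Gamma_{\hat\alpha,n}>\min_\alpha\Gamma_{\alpha,n})$. The selection is *consistent* if its error rate tends to 0.

For a collection $\mathcal B_m$ of $b_m$ construction sets $I\subset\{1,\ldots,n\}$ of size $m$, put

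$$\hat\Gamma_{\alpha,m}=\frac1{b_m(n-m)}\sum_{I\in\mathcal B_m}\sum_{i\notin I}(y_i-\mathbf x_{i\alpha}'\hat\beta_{\alpha,I})^2,$$

where $\hat\beta_{\alpha,I}$ is fitted on $I$. Let $M=M_n\to\infty$ and $L=L_n\ge0$ be integers with $M+L<n$, and let $W_n=\{M,\ldots,M+L\}$. The method CV$[M,L]$ minimizes

$$\hat\Gamma_\alpha=\frac1{L+1}\sum_{m\in W_n}\hat\Gamma_{\alpha,m}. \tag{2.6}$$

Thus CV$[n_c,0]$ is CV($n_v$).

Two kinds of collections are allowed. A *balanced* collection is nonrandom and contains each index equally often. A *Monte Carlo* collection consists of independent uniform draws, independent of the data, with

$$\max_{m\in W_n}\frac1{b_m}\Big(\frac n{m^2}+\frac m{n-m}\Big)\to0. \tag{2.7}$$

These cover exhaustive, leave-one-out, equal-fold, and balanced incomplete cross-validation. They also cover Monte Carlo cross-validation under Shao's conditions. If $M+L=o(n)$, then $b_m=n$ satisfies (2.7).

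## 3. THE CONSTRUCTION SIZE: MOTIVATION AND THEORY

### 3.1 A Family of Tied Models

Let $u\ge1$ be a random variable with $Eu^8<\infty$, and let $v$ be a function with $|v|\le1$ and $Ev(u)=0$. Take independent copies $u_1,\ldots,u_K$ of $u$, and set $x_k=\pm\sqrt{u_k}$ with independent fair signs. Define

$$x_{K+1}=\{2-v(u_1)\}^{1/2}Z,\qquad y=x_1+\cdots+x_K+x_{K+1}+e, \tag{3.1}$$

where $Z$ and $e$ are $N(0,1)$, independent of each other and of $x_1,\ldots,x_K$. This is an ordinary linear model with normal errors. The analyst wants the best single predictor among the first $K$, so $\mathcal C=\{\{1\},\ldots,\{K\}\}$. Conditions (2.2) and (2.3) hold.

The $K$ models have equal approximation errors. It is shown in the Appendix that for $k\ge2$,

$$\Gamma_{k,m}-\Gamma_{1,m}=D_m(v):=m\,(Eu)\,E\frac{u\,v(u)}{(u+U_{m-1})^2}, \tag{3.2}$$

where $U_{m-1}$ is a sum of $m-1$ further independent copies of $u$. The noise in comparing these models has order $n^{-1/2}$, whatever the construction size.

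**Lemma 1.** *In (3.1), suppose that $K=2$ or $E[uv(u)]=0$. If $\max_{m\in W_n}|D_m(v)|=o(n^{-1/2})$ along a subsequence, then along that subsequence CV$[M,L]$ selects model 1 with probability tending to $1/K$.*

For example, let $u$ be uniform on $[1,2]$, $v(u)=2u-3$, and $K=2$. Then $D_m(v)\sim c/m$, the same order as the difference between two nested correct models. Yet with $n_c\approx n^{3/4}$, the size used in Shao's simulation, the selection is asymptotically a coin toss.

### 3.2 The Lower Bounds

**Theorem 1.** *Fix integers $K\ge2$ and $q\ge16$ and a method CV$[M,L]$.*

*(a) Suppose that at least one of the following holds:*

$$\liminf\frac{L}{\sqrt M}=0,\qquad \limsup\frac{M}{\log^2n}>0,\qquad \limsup\frac{\sqrt M\log\{M/(L+1)\}}{\log n}=\infty. \tag{3.3}$$

*Then there is a distribution of the form (3.1), with $E\|\mathbf x\|^q<\infty$, such that*

$$\Gamma_{1,m}<\Gamma_{2,m}=\cdots=\Gamma_{K,m}\quad\text{for all large }m,$$

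*and model 1 is selected with probability tending to $1/K$ along a subsequence.*

*(b) If $\limsup(\log M/\log n)>0$, then the distribution can be chosen to satisfy (2.5), with $x_1,\ldots,x_K$ bounded.*

The first condition in (3.3) always holds when $L=0$. So part (a) applies to CV($n_v$) however slowly $n_c$ grows.

All proofs are in the Appendix. The following explains where $\sqrt M$ comes from. In (3.2), $U_{m-1}$ is roughly proportional to $m$, so $D_m(v)/m$ resembles a mixture of the functions $(m+w)^{-2}$, $w>0$. Such a mixture is analytic off the negative axis, and hence is analytic in a half-plane as a function of $\sqrt m$. We show that every bounded analytic function $g$ on that half-plane, real on the positive axis, occurs up to a factor of polynomial size.

The choice $g(\sqrt m)=e^{-a\sqrt m}$ defeats sizes of order $\log^2n$. Also, $g$ may have double zeros at any points $\sqrt{z_j}$ with $\sum z_j^{-1/2}<\infty$. These make the curves nearly touch on infinitely many short windows.

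### 3.3 The Separation of Learning Curves

The next result shows that no distribution, in any dimension, is substantially worse than these examples.

**Theorem 2.** *Suppose that (2.2) and (2.3) hold. Let $\alpha,\gamma\in\mathcal C$, and suppose that $D_m=\Gamma_{\alpha,m}-\Gamma_{\gamma,m}$ is nonzero for infinitely many $m$.*

*(a) There is a constant $C$ such that, for all integers $M\ge C$ and $C\sqrt M\le L\le M$,*

$$\max_{M\le m\le M+L}|D_m|\ge\exp\{-C\sqrt M\log(2M/L)\}. \tag{3.4}$$

*(b) If (2.5) also holds, then $D_m\sim am^{-j}$ for some $a\ne0$ and some integer $j\ge0$.*

In particular, two learning curves cannot approach each other at a geometric rate unless they eventually coincide.

### 3.4 A Consistent Method

**Theorem 3.** *Suppose that (2.2) and (2.3) hold.*

*(a) If (2.4) holds and*

$$L\le M,\qquad L/\sqrt M\to\infty,\qquad \sqrt M\log(2M/L)=o(\log n), \tag{3.5}$$

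*then the error rate of CV$[M,L]$ is at most $n^{-1+o(1)}$.*

*(b) If (2.5) holds, then so does (2.4), and the same bound holds for CV($n_v$) whenever $n_c\to\infty$ and $\log n_c=o(\log n)$.*

Theorems 1 and 3 give the following conclusions. In them, consistency is required for every $p$ and every class $\mathcal C$.

**Corollary.** *Let $n_c\to\infty$ and $M\to\infty$.*

1. *No CV($n_v$) is consistent for all distributions satisfying (2.2)–(2.4).*
2. *CV$[M,M]$ is consistent for all these distributions if and only if $M=o(\log^2n)$.*
3. *CV($n_v$) is consistent for all distributions satisfying (2.2), (2.3), and (2.5) if and only if $\log n_c=o(\log n)$.*

## 4. FURTHER DISCUSSIONS

### 4.1 Condition (2.4)

Condition (2.4) allows a ranking found at small sample sizes to be carried to sample size $n$. No method can dispense with it.

**Theorem 4.** *For any selection rule, there is a distribution of the form (3.1), with $K=2$, for which the upper limit of the error rate is at least $1/2$.*

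### 4.2 Scope of the Results

Like Shao's theorems, ours hold for each fixed distribution and are not uniform. They concern exact identification. In the examples the cost of a wrong choice tends to 0, so they are not a reason to use very small construction sets when a nearly best model is enough.

Our examples contain no correct candidate and do not conflict with Shao's theorems. Condition (2.3) excludes predictors that put positive mass on a hyperplane through the origin, such as 0–1 indicators.

For general windows, (3.3) and (3.5) leave boundary cases open, such as $L\asymp\sqrt M$ with slowly growing $M$. The Corollary has no such gap.

## APPENDIX: PROOFS

### A.1 Proof of (3.2) and Lemma 1

Put $r_k=y-x_k$ and $\tau=(K-1)Eu+3$. Then $E(r_k\mid x_k)=0$. Also, $E(r_k^2\mid x_k)$ equals $\tau$ for $k\ge2$ and $\tau-v(u_1)$ for $k=1$.

Fix $k$, drop it from the notation, and let $i$ index observations. The estimation error on a set $I$ of size $m$ is $\delta_I=\sum_Ix_ir_i/\sum_Ix_i^2$. Thus $\Gamma_{k,m}=\tau+(Eu)E\delta_I^2$, and conditioning on the $x_i$ gives (3.2).

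We next show that, uniformly over $m\in W_n$,

$$E\Big|\hat\Gamma_{k,m}-\Gamma_{k,m}-\frac1n\sum_{i=1}^n(r_i^2-\tau)\Big|=o(n^{-1/2}). \tag{A.1}$$

Write $n_v=n-m$, and let $\|\cdot\|_j$ be the $L^j$ norm. Let $a_I$ and $w_I$ be the averages of $x_ir_i$ and $x_i^2$ over $i\notin I$. They are independent of $\delta_I$. The score of the split is the validation average of $r_i^2$ plus

$$Q_I=-2\delta_Ia_I+\delta_I^2w_I.$$

Since $x_i^2\ge1$, the Marcinkiewicz–Zygmund inequality gives $\|\delta_I\|_8\le Cm^{-1/2}$. Also $\|a_I\|_2\le Cn_v^{-1/2}$ and $\|w_I\|_2\le C$.

*Balanced collections.* The validation averages of $r_i^2$ average to the full sample mean. It therefore suffices to show that $E|\bar Q-E\bar Q|=o(n^{-1/2})$, where $\bar Q$ is the average of the $Q_I$.

Suppose that $m\le n/2$. Replace observation $i$ by an independent copy, marking new values with a tilde. If $i\in I$, then

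$$\delta_I-\tilde\delta_I=\frac{x_ir_i-\tilde x_i\tilde r_i-\tilde\delta_I(x_i^2-\tilde x_i^2)}{\sum_Ix_j^2}.$$

Hence $\|\delta_I-\tilde\delta_I\|_4\le C/m$ and $\|Q_I-\tilde Q_I\|_2\le Cm^{-3/2}$. If $i\notin I$, then $\|Q_I-\tilde Q_I\|_2\le Cm^{-1/2}/n$. A fraction $m/n$ of the sets contain $i$, so $\bar Q$ changes by at most $Cm^{-1/2}/n$ in $L^2$. The inequality of Efron and Stein (1981) gives $\operatorname{var}\bar Q\le C/(nm)$.

Suppose that $m>n/2$, and let $\delta$ be the estimation error from the full sample. Then

$$\delta-\delta_I=n_v(a_I-\delta_Iw_I)\Big/\sum_{i=1}^nx_i^2,$$

so $\|\delta-\delta_I\|_2\le Cn_v^{1/2}/n$. Write $Q_I=-2\delta a_I+2(\delta-\delta_I)a_I+\delta_I^2w_I$. The $a_I$ average to $n^{-1}\sum_ix_ir_i$, and hence $E|\bar Q|\le C/n$.

*Monte Carlo collections.* Given the data, the score is an average of $b_m$ iid terms. Their mean is the score of the exhaustive collection, which is balanced. Centering each term at $n^{-1}\sum r_i^2$ bounds the mean squared difference between the two scores by

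$$\frac C{b_m}\Big(\frac m{nn_v}+\frac1{mn_v}+\frac1{m^2}\Big)\le\frac{2C}{nb_m}\Big(\frac m{n_v}+\frac n{m^2}\Big)=o(n^{-1}).$$

This proves (A.1).

Now $r_k^2=y^2+\xi_k$, where

$$\xi_k=\Big(x_k^2-2x_k\sum_{j\le K}x_j\Big)-2x_k(x_{K+1}+e).$$

The $\xi_k$ have equal means. The terms in the first parentheses are exchangeable and are uncorrelated with the last terms. The last terms are mutually uncorrelated. Their variances are $12Eu$ for $k\ge2$ and $12Eu-4E[uv(u)]$ for $k=1$. So the covariance matrix of $(\xi_1,\ldots,\xi_K)$ is nonsingular, and it is exchangeable if $E[uv(u)]=0$.

By (A.1) and the central limit theorem, the selection probability converges along the subsequence to the probability that a centered normal vector with this covariance has its smallest entry in position 1. In both cases of the lemma, this is $1/K$. ∎

### A.2 Proof of Theorem 1

From $z^{-2}=\int_0^\infty te^{-tz}dt$,

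$$D_m(v)=m(Eu)\int_0^\infty t\,\psi(t)\,(Ee^{-tu})^{m-1}dt,\qquad \psi(t)=E[uv(u)e^{-tu}]. \tag{A.2}$$

Let $h(x)=(q-1)(1+x)^{-q}$ for $x>0$. Let $T_w$ be $w$ plus the value at time $w$ of a compound Poisson process with rate 1 and jump density $h$. Take $u=T_1$. Then $Eu^{q/2}<\infty$. The law of $u$ has an atom at 1 and a density $f(x)\ge cx^{-q}$ on $(1,\infty)$.

**Lemma 2.** *Let $g$ be bounded and analytic on the right half-plane and real on $(0,\infty)$. For this $u$, there is a function $v$ with $|v|\le1$, $Ev(u)=E[uv(u)]=0$, and*

$$D_m(v)=g(\sqrt m)R_m,\qquad m^{-C}\le R_m\le1\quad\text{for all large }m.$$

*Proof.* Let $j\in\{4q+8,4q+9\}$ and $G(z)=g(\sqrt z)(1+\sqrt z)^{-j}$. This function is analytic off $(-\infty,0]$ and is bounded by $C(1+|z|)^{-j/2}$. By Fatou's theorem it has boundary values almost everywhere on the cut. Cauchy's formula and dominated convergence give

$$G(z)=\int_0^\infty\frac{\eta(w)}{z+w}\,dw,\qquad \eta(w)=-\pi^{-1}\operatorname{Im}G(-w+i0).$$

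Since $zG(z)\to0$ as $z\to+\infty$, we have $\int\eta=0$. Thus $\nu(w)=\int_0^w\eta$ is $O((1+w)^{-2q-3})$. Integrating by parts and using $z^2G(z)\to0$, we obtain

$$G(z)=\int_0^\infty\frac{\nu(w)}{(z+w)^2}\,dw,\qquad\int_0^\infty\nu(w)\,dw=0. \tag{A.3}$$

We have $Ee^{-tT_w}=e^{-w\Phi(t)}$, where $\Phi(t)=t+\int(1-e^{-tx})h(x)dx$. The functions $\Phi'(t)$ and $\Phi(t)/t$ are the Laplace transforms of

$$\mu_1=\delta_0+xh(x)dx\quad\text{and}\quad\mu_2=\delta_0+(1+x)^{1-q}dx,$$

where $\delta_0$ is the unit mass at 0. Define a signed measure on $[1,\infty)$ by

$$\mu_0(\cdot)=\int_0^\infty P(T_{w+1}\in\cdot)\,\nu(w)\,dw.$$

We claim that $\mu_0$ has a density that is $O(x^{-q})$. Paths with no jump contribute $e^{-x}\nu(x-1)$. The largest of $k$ summands is at least $1/k$ of their sum, so $h^{*k}(x)\le kh(x/k)\le k^{q+1}h(x)$. Also $h(x-w-1)\le C(1+w)^qx^{-q}$ for $x>w+1$. Averaging over the Poisson number of jumps bounds the density of the continuous part of $T_{w+1}$ by $C(1+w)^{2q+1}x^{-q}$. This is integrable against $|\nu|$, which proves the claim.

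It follows that $\mu_0*\mu_1*\mu_2$ has a density $\mu(x)=O(x^{1-q})$ on $(1,\infty)$. Put $v_j(x)=\mu(x)/\{xf(x)\}$ for $x>1$, and $v_j(1)=0$. Then $v_j$ is bounded, and its transform in (A.2) is

$$\psi(t)=\Phi'(t)\frac{\Phi(t)}t\int_0^\infty e^{-(w+1)\Phi(t)}\nu(w)\,dw.$$

By (A.3), $E[uv_j(u)]=\psi(0+)=0$. Substituting $s=\Phi(t)$ in (A.2) gives

$$D_m(v_j)=m(Eu)\int_0^\infty\!\!\int_0^\infty se^{-(m+w)s}ds\,\nu(w)\,dw=m(Eu)G(m).$$

Finally, choose a nontrivial linear combination $v$ of the two functions $v_j$ with $Ev(u)=0$. Take its first nonzero coefficient to be positive, and scale it so that $|v|\le1$. ∎

*Proof of (a).* By Lemmas 1 and 2, it suffices to find $g$ as in Lemma 2 such that $g(\sqrt m)>0$ for all integers $m\ge1$ and $\max_{W_n}g(\sqrt m)\le1/n$ along a subsequence.

If $M\ge c\log^2n$ along a subsequence, take $g(w)=e^{-w/\sqrt c}$.

In the other two cases use the squared Blaschke product

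$$g(w)=\prod_j\Big(\frac{\sqrt{z_j}-w}{\sqrt{z_j}+w}\Big)^2,$$

where the $z_j$ are positive nonintegers with $\sum z_j^{-1/2}<\infty$. It converges, is bounded by 1, and is positive at every $\sqrt m$. For $m\ge M$, the factor of $g(\sqrt m)$ belonging to $z_j$ is at most $(|z_j-m|/M)^2$.

If $\liminf L/\sqrt M=0$, take a subsequence with $\sum(L+1)/\sqrt M<\infty$. For each $n$ in it, include the points $m+1/n$, $m\in W_n$. Then $g(\sqrt m)\le n^{-2}$ on $W_n$.

Under the third condition in (3.3), put $k_n=\lceil\log n/\log\{M/(L+1)\}\rceil$. There is a subsequence on which $M>L+1$ and $\sum k_n/\sqrt M<\infty$. For each $n$ in it, include the point $M+1/2$ with multiplicity $k_n$. Then $g(\sqrt m)\le\{(L+1)/M\}^{2k_n}\le n^{-2}$ on $W_n$.

*Proof of (b).* Suppose that $M\ge n^\epsilon$ along a subsequence, and choose $j\ge2$ with $j\epsilon>1/2$. Let $u$ be uniform on $[1,2]$, and let $v$ be plus or minus the Legendre polynomial of degree $j$ on that interval. Then $E[u^iv(u)]$ vanishes for $i<j$ but not for $i=j$.

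With the appropriate sign, $\psi(t)\sim ct^{j-1}$ as $t\to0$, and $|\psi(t)|\le Ct^{j-1}$ for all $t>0$. Replacing $t$ by $t/m$ in (A.2) and using dominated convergence gives $D_m(v)\sim cm^{-j}$. Lemma 1 now applies. The same calculation with $j=1$ gives the example in Section 3.1. ∎

### A.3 A Laplace Representation of the Learning Curve

Assume (2.2) and (2.3). Fix a model of size $d$, omit $\alpha$, and put $S_m=\sum_{i=1}^m\mathbf x_i\mathbf x_i'$. Bounds of the following kind are known (Mourtada 2022), and we include a short proof.

**Lemma 3.** *For all large $m$, $E\lambda_{\min}(S_m)^{-2p}\le Cm^{-2p}$ and $E(y_0-\mathbf x_0'\hat\beta_m)^4\le C$.*

*Proof.* We have $\operatorname{tr}S_d^{-1}=\sum_{i\le d}h_i^{-2}$, where $h_i$ is the distance from $\mathbf x_i$ to the span of the other $d-1$ vectors. By (2.3), $P(\lambda_{\min}(S_d)\le t)\le Ct^{\kappa/2}$.

The function $\lambda_{\min}$ is superadditive, so $P(\lambda_{\min}(S_{kd})\le t)\le(Ct^{\kappa/2})^k$. For a fixed large $k$, it follows that $E\lambda_{\min}(S_{kd})^{-2p}<\infty$. Dividing the sample into groups of size $kd$ and applying Jensen's inequality proves the first bound.

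Since $\|\hat\beta_m\|^2\le\sum y_i^2/\lambda_{\min}(S_m)$,

$$E\|\hat\beta_m\|^4\le m\sum_{i=1}^mE\big[y_i^4\,\lambda_{\min}(S_m-\mathbf x_i\mathbf x_i')^{-2}\big]\le C.$$

The second bound follows by independence. ∎

**Lemma 4.** *There are $m_1$, $r>0$, and a real analytic function $\rho$ on $(0,\infty)$ such that $|\rho(s)|\le Ce^{(m_1-1)s}$ and*

$$\Gamma_m=m^{2p+1}\int_0^\infty e^{-ms}\rho(s)\,ds,\qquad m\ge m_1.$$

*The function $\rho$ extends to a bounded analytic function on the disc $\Omega=\{|s-r|<r\}$. Under (2.5), it is also analytic at 0.*

The proof combines Jacobi's subset formula for least squares (see Wu 1986) with the standard use of Laplace transforms for negative moments. The tangent disc $\Omega$ is familiar from Borel summation (Sokal 1980).

*Proof.* For a set $I$ of $d$ observations, let $X_I$ be its design matrix and $\mathbf y_I$ its response vector. Cramer's rule and the Cauchy–Binet formula give

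$$(\det S_m)(y_0-\mathbf x_0'\hat\beta_m)=\sum_{|I|=d}V_I,\qquad V_I=(\det X_I)\{y_0\det X_I-\mathbf x_0'\operatorname{adj}(X_I)\mathbf y_I\}.$$

Let $Y_k=\sum V_IV_J$, summed over the pairs with $I\cup J=\{1,\ldots,k\}$. It has degree at most four in each observation, so it is integrable. By symmetry,

$$\Gamma_m=\sum_{k=d}^{2d}\binom mkE[Y_k(\det S_m)^{-2}].$$

The Gaussian integral over $d\times4$ matrices, in polar coordinates, is

$$(\det S_m)^{-2}=c\int_\Theta\int_0^\infty\exp\Big(-t\sum_{i=1}^m\|\theta'\mathbf x_i\|^2\Big)t^{2d-1}dt\,d\theta,$$

where $\Theta$ is the unit sphere in $\mathbb R^{d\times4}$. Define

$$\Phi_\theta(t)=-\log Ee^{-t\|\theta'\mathbf x\|^2},\qquad g_{k\theta}(t)=E\Big[Y_k\exp\Big(-t\sum_{i=1}^k\|\theta'\mathbf x_i\|^2\Big)\Big].$$

The $g_{k\theta}$ are analytic and uniformly bounded on $\operatorname{Re}t>0$. By (2.3), $\Phi_\theta$ maps $(0,\infty)$ onto itself with positive derivative. Let $t_\theta$ be its inverse. Changing variables gives

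$$\Gamma_m=\sum_k\binom mk\int_0^\infty e^{-ms}\rho_k(s)\,ds,\qquad \rho_k(s)=ce^{ks}\int_\Theta g_{k\theta}(t_\theta(s))\,t_\theta(s)^{2d-1}t_\theta'(s)\,d\theta. \tag{A.4}$$

The integrals of the absolute values are at most $CE(\det S_{m-k})^{-2}$. By Lemma 3 this is finite for large $m$, which justifies the interchanges.

The inverse function theorem and compactness of $\Theta$ show that, near any $s_0>0$, the $t_\theta$ extend analytically to a common disc, on which they are uniformly bounded and have positive real part. Hence $\rho_k$ is analytic on $(0,\infty)$.

To treat $\Omega$, put $a_\theta=E\|\theta'\mathbf x\|^2$, which lies in $[c,C]$. By (2.2), on a small half-disc $H=\{\operatorname{Re}t>0,\ |t|<t_0\}$,

$$|\Phi_\theta(t)-a_\theta t|\le C|t|^2,\qquad\operatorname{Re}\Phi_\theta'(t)\ge a_\theta/2,$$

uniformly in $\theta$. As $H$ is convex, the second inequality makes $\Phi_\theta$ injective on $H$.

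If $s\in\Omega$, then $|s|^2<2r\operatorname{Re}s$. For small $r$, the disc $|t-s/a_\theta|\le\operatorname{Re}s/(2a_\theta)$ lies in $H$, and on its boundary

$$|\Phi_\theta(t)-a_\theta t|\le C|s|^2<\tfrac12\operatorname{Re}s=|a_\theta t-s|.$$

Rouché's theorem gives $s\in\Phi_\theta(H)$. Thus $t_\theta$ extends to an analytic map from $\Omega$ into $H$ with $|t_\theta'|\le2/a_\theta$. So $\rho_k$ is bounded and analytic on $\Omega$.

Under (2.5), $\Phi_\theta$ and $g_{k\theta}$ are analytic and uniformly bounded on a full disc about 0. For $g_{k\theta}$, this follows from the Cauchy–Schwarz inequality, because $Y_k$ is quadratic in the responses. The inverse function argument then applies at $s_0=0$ as well.

Finally, $\binom mk/m^{2p+1}$ is a linear combination of powers $m^{-j}$ with $j\ge1$. Multiplying a Laplace transform by $m^{-j}$ corresponds to integrating $j$ times from 0. Take $\rho$ to be the resulting combination of iterated integrals of the $\rho_k$. Integration preserves the analytic properties just proved, and absolute convergence in (A.4) gives the exponential bound. ∎

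### A.4 Proof of Theorem 2

We need two estimates. The first is the Blaschke product argument used for theorems of Müntz–Szász type. The second uses the classical cutoff formed by repeated convolution of intervals.

**Lemma 5.** *Let $f$ be analytic with $|f|\le1$ on $\operatorname{Re}z>0$. Let $a_j=X+j\ell$ for $j=0,\ldots,k$, where $0<k\ell\le X$. Then*

$$|f(z)|\le2\Big(\frac{8eX}{k\ell}\Big)^k\max_j|f(a_j)|+\exp\Big\{-\frac{2kX\operatorname{Re}z}{(|z|+2X)^2}\Big\}.$$

*Proof.* Let $B(z)=\prod_j(z-a_j)/(z+a_j)$, and let $B_j$ omit the $j$th factor. The function $P=\sum_jf(a_j)B_j/B_j(a_j)$ agrees with $f$ at every $a_j$. It is bounded by

$$\eta=\max_j|f(a_j)|\sum_{j=0}^k\frac{(4X/\ell)^k}{j!(k-j)!}\le\Big(\frac{8eX}{k\ell}\Big)^k\max_j|f(a_j)|.$$

The Schwarz lemma gives $|f-P|\le(1+\eta)|B|$, so $|f|\le2\eta+|B|$. To bound $|B|$, use

$$\Big|\frac{z-a}{z+a}\Big|^2=1-\frac{4a\operatorname{Re}z}{|z+a|^2}.\qquad∎$$

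**Lemma 6.** *Let $h$ be integrable on $\mathbb R$, with Fourier transform $\hat h(\omega)=\int h(t)e^{-i\omega t}dt$. Suppose that $h$ extends analytically to a neighborhood of the disc $|z-s|\le R$, where $s$ is real, and that $|h|\le H$ on $\mathbb R$ and on this disc. If $k=\lfloor TR/e\rfloor\ge1$, then*

$$|h(s)|\le2He^{-k}+T\sup_{|\omega|\le3T}|\hat h(\omega)|.$$

*Proof.* Put $J(t)=\{\sin(Tt/k)/(Tt/k)\}^k$ and

$$\Lambda=\int_{\mathbb R} h(s+t)J(t)\frac{\sin2Tt}{\pi t}\,dt.$$

The function $J$ is the characteristic function of a distribution on $[-T,T]$. So the kernel in $\Lambda$ has a Fourier transform bounded by 1 and supported on $[-3T,3T]$. Hence $|\Lambda|\le T\sup_{|\omega|\le3T}|\hat h(\omega)|$.

We have $|J(t)|\le e^{-k}(R/|t|)^ke^{T|\operatorname{Im}t|}$. Therefore the part of $\Lambda$ with $|t|>R$ has modulus at most $2He^{-k}/\pi$.

In the remaining part, move the path to the lower semicircle $|t|=R$ and write the sine as a difference of exponentials. Move the term containing $e^{2iTt}$ to the upper semicircle. The pole at 0 contributes $h(s)$, and each semicircular integral has modulus at most $He^{-k}/2$. Thus $|\Lambda-h(s)|\le2He^{-k}$. ∎

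By Lemma 4, $D_m=m^{2p+1}F(m)$ for $m\ge m_1$, where

$$F(z)=\int_0^\infty e^{-zs}\rho(s)\,ds$$

and $\rho$ has the properties stated there. The function $F$ is bounded and analytic on $\operatorname{Re}z>m_1$. By hypothesis $\rho\not\equiv0$, and by analyticity it does not vanish identically on $\Omega$.

Under (2.5), $\rho(s)\sim as^l$ as $s\to0$, for some $a\ne0$ and some integer $l\ge0$. Hence $F(m)\sim a\,l!\,m^{-l-1}$. Since $D_m$ is bounded by Lemma 3, part (b) follows. We prove (a) in three steps.

*Step 1: a lower bound on $\rho$ near 0.* The function $f(z)=\rho(1/\{z+(2r)^{-1}\})$ is bounded and analytic on the right half-plane. Normalize it so that $|f|\le1$, and fix $z_0>0$ with $f(z_0)\ne0$.

For $X\ge z_0$, apply Lemma 5 at $z_0$ with $k=\lceil C_1X\rceil$ and $\ell=X/k$. The last term is at most $\exp(-2C_1z_0/9)$, which is below $|f(z_0)|/2$ if $C_1$ is large. Therefore $\max_{[X,2X]}|f|\ge e^{-CX}$ for all large $X$. Taking $X=1/(3\sigma)$, we obtain a constant $C_0$ with

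$$\max_{\sigma\le s\le3\sigma}|\rho(s)|\ge e^{-C_0/\sigma}\quad\text{for all small }\sigma>0. \tag{A.5}$$

*Step 2: a lower bound on $F$ at a complex point.* Let $A=(20C_0)^{1/2}$ and $\sigma=A/\sqrt M$, with $M$ large. By (A.5), some $s\in[\sigma,3\sigma]$ satisfies $|\rho(s)|\ge e^{-A\sqrt M/20}$.

Apply Lemma 6 to $h(t)=e^{-Mt/12}\rho(t)1_{\{t>0\}}$, with $R=s/2$ and $T=M$. The disc lies in $\Omega$, and $H$ can be taken independent of $M$. Because $1/(2e)-1/12>1/10$,

$$e^{-A\sqrt M/20}\le Ce^{-A\sqrt M/10}+Me^{A\sqrt M/4}\sup_{|\omega|\le3M}|F(M/12+i\omega)|.$$

Thus, for large $M$, there is a point $z_M=M/12+i\omega$ with $|\omega|\le3M$ and

$$|F(z_M)|\ge e^{-A\sqrt M}. \tag{A.6}$$

*Step 3: return to the integers.* Let $k=\lceil500A\sqrt M\rceil$, suppose that $2k\le L\le M$, and put $\ell=\lfloor L/(2k)\rfloor$. Then $L/4\le k\ell\le L/2$.

Apply Lemma 5 to a constant multiple of $F(\cdot+m_1)$, with $X=M-m_1$ and $z=z_M-m_1$. For large $M$ we have $X\ge M/2$, $\operatorname{Re}z\ge M/13$, and $|z|\le4M$. By (A.6),

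$$e^{-A\sqrt M}\le C\Big(\frac{32eM}L\Big)^k\max_{0\le j\le k}|F(M+j\ell)|+Ce^{-k/468}.$$

For large $M$, the last term is less than half the left side. The points $M+j\ell$ are integers in $[M,M+L]$, and $|D_m|\ge|F(m)|$. This proves (3.4). ∎

### A.5 Proof of Theorem 3

For a balanced collection, $\hat\Gamma_{\alpha,m}$ is an average of losses that each involve $m+1$ observations. Every observation enters a fraction $(m+1)/n$ of them. So each loss is independent of all but a fraction $(m+1)^2/n$ of the losses, and Lemma 3 gives

$$\operatorname{var}\hat\Gamma_{\alpha,m}\le Cm^2/n.$$

A Monte Carlo collection adds at most $C/b_m$ to the variance of the exhaustive score. By (2.7), the same bound holds. In both parts of the theorem $M+L=n^{o(1)}$, so $\operatorname{var}\hat\Gamma_\alpha\le n^{-1+o(1)}$.

Under (2.5), Theorem 2(b) shows that any two curves are eventually equal or eventually strictly ordered. As $\mathcal C$ is finite, (2.4) follows.

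If the curve of $\alpha$ eventually equals that of $\alpha_*$, then selecting $\alpha$ is not an error for large $n$. For any other $\alpha$, the differences $\Gamma_{\alpha,m}-\Gamma_{\alpha_*,m}$ are nonnegative on $W_n$ for large $n$. Theorem 2, with (3.5) in part (a), then gives

$$E(\hat\Gamma_\alpha-\hat\Gamma_{\alpha_*})\ge\frac1{L+1}\max_{m\in W_n}(\Gamma_{\alpha,m}-\Gamma_{\alpha_*,m})\ge n^{-o(1)}.$$

By Chebyshev's inequality, $P(\hat\Gamma_\alpha\le\hat\Gamma_{\alpha_*})\le n^{-1+o(1)}$. Summing over $\alpha$ completes the proof. ∎

### A.6 Proof of Theorem 4

Fix $q=16$. For $j\ge1$, let $v_j$ now denote the function given by Lemma 2 for $g(w)=e^{-w/j}$. For fixed $j$ and large $m$,

$$D_m(v_j)=\exp\{-\sqrt m/j+O(\log m)\}.$$

Also $|D_m(v_j)|\le Eu$ for all $m$ and $j$, by (3.2). We can therefore choose increasing integers $n_j\ge2^j$ successively so that, with $\epsilon_j=n_j^{-2}$,

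$$\epsilon_jD_{n_j}(v_j)>2\sum_{i<j}\epsilon_i|D_{n_j}(v_i)|,\qquad \epsilon_jEu<2^{-j}\epsilon_iD_{n_i}(v_i)\quad\text{for all }i<j.$$

For a sequence of signs $\omega=(\omega_j)$, use $v_\omega=\sum_j\omega_j\epsilon_jv_j$ in (3.1). Since $D_m$ is linear in $v$, the sign of $D_{n_j}(v_\omega)$ is $\omega_j$. Thus $\omega_j$ determines the better model at sample size $n_j$.

Reversing $\omega_j$ changes the conditional variance of $x_3$, which lies in $[1,3]$, by at most $2\epsilon_j$. The law of $n_j$ observations therefore changes by at most $Cn_j\epsilon_j$ in total variation, and this tends to 0.

Give $\omega$ independent fair signs. The average error rate of any rule at $n_j$ is then at least $1/2-o(1)$. By the reverse Fatou lemma, the upper limit of the error rate is at least $1/2$ for some $\omega$. ∎

## REFERENCES

"Cross-Validation Inference for Comparing Procedures With Similar Predictive Performance" (2026), preprint, arXiv:2612.26897.

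Efron, B., and Stein, C. (1981), "The Jackknife Estimate of Variance," *The Annals of Statistics*, 9, 586–596.

Lei, J. (2020), "Cross-Validation With Confidence," *Journal of the American Statistical Association*, 115, 1978–1997.

Loog, M., Viering, T., and Mey, A. (2019), "Minimizers of the Empirical Risk and Risk Monotonicity," *Advances in Neural Information Processing Systems*, 32.

Mourtada, J. (2022), "Exact Minimax Risk for Linear Least Squares, and the Lower Tail of Sample Covariance Matrices," *The Annals of Statistics*, 50, 2157–2178.

Shao, J. (1993), "Linear Model Selection by Cross-Validation," *Journal of the American Statistical Association*, 88, 486–494.

——— (1997), "An Asymptotic Theory for Linear Model Selection," *Statistica Sinica*, 7, 221–264.

Sin, C.-Y., and White, H. (1996), "Information Criteria for Selecting Possibly Misspecified Parametric Models," *Journal of Econometrics*, 71, 207–225.

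Sokal, A. D. (1980), "An Improvement of Watson's Theorem on Borel Summability," *Journal of Mathematical Physics*, 21, 261–263.

Vuong, Q. H. (1989), "Likelihood Ratio Tests for Model Selection and Non-Nested Hypotheses," *Econometrica*, 57, 307–333.

Wu, C. F. J. (1986), "Jackknife, Bootstrap and Other Resampling Methods in Regression Analysis," *The Annals of Statistics*, 14, 1261–1295.

Yang, Y. (2007), "Consistency of Cross Validation for Comparing Regression Procedures," *The Annals of Statistics*, 35, 2450–2473.

Zhan, Z., and Yang, Y. (2022), "Profile Electoral College Cross-Validation," *Information Sciences*, 586, 24–40.

Zhang, P. (1993), "Model Selection via Multifold Cross Validation," *The Annals of Statistics*, 21, 299–313.
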